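# Exact Permutation Recovery Under an Unknown Similarity: Minimax Separation for Gaussian Noise of Known Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two noisy copies of an arbitrary configuration of $n$ points in $\mathbb R^d$. One copy has been relabelled and moved by an unknown similarity, that is, by an orthogonal map, a scaling and a translation. The noise is Gaussian and homoscedastic, and its level is known in one of the two copies. Symmetric configurations cannot be matched, so we measure separation modulo similarities.

For large $n$ and every $d\ge2$, we prove that the minimax separation for exact recovery with probability $1-1/n$ is of order
$$(n\log n)^{1/4}\ \vee\ d^{1/4}(n\log n)^{1/8}.$$
Unlike an unknown scale or translation, an unknown orthogonal map therefore costs a power of $n$, already in the plane. The upper bound needs no assumption on the rank or the conditioning of the configuration. It is attained by a randomized estimator that searches over all permutations.

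We also show that the Wasserstein–Procrustes least squares estimator has the optimal rate in fixed dimension. For $3\le d\le n^{2/5}$, it needs a separation at least of order $n^{1/4}d^{1/8}$, so it is suboptimal in this range once $d\gg\log^2n$.

## 1 Introduction

Two descriptions of the same objects rarely come in the same coordinates. Scans of a shape are taken from different poses, and independently trained embeddings agree at best up to a rotation and a change of scale. The correspondence and the change of coordinates must then be learned together. We ask how well separated the objects must be for this to be possible.

We observe
$$X_i=\theta_i+\sigma\xi_i,\qquad X_j^{\#}=\theta_j^{\#}+\sigma^{\#}\xi_j^{\#},\qquad i,j\in[n],\tag{1}$$
where the $\xi_i,\xi_j^{\#}$ are independent standard Gaussian vectors in $\mathbb R^d$. The features are deterministic and satisfy
$$\theta_i=\tau^*Q^*\theta^{\#}_{\pi^*(i)}+\beta^*,\qquad \sigma=\tau^*\sigma^{\#}.\tag{2}$$
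The features, the permutation $\pi^*$, the scale $\tau^*>0$, the matrix $Q^*\in O(d)$ and the translation $\beta^*$ are unknown. Reflections are allowed. The level $\sigma$ is known, while $\sigma^{\#}$ is not. The goal is to recover $\pi^*$.

**Known orthogonal part.** Let $\kappa=\min_{i\ne j}\|\theta_i-\theta_j\|/(\sqrt2\sigma)$ and $L=\log(n/\delta)$. When the whole transformation is known, Collier and Dalalyan (2016) showed that
$$\kappa\gtrsim(dL)^{1/4}\vee L^{1/2}\tag{3}$$
gives recovery with probability $1-\delta$, and that this dependence on $n$ and $d$ is optimal. They proposed finding the minimax rate when the transformation is not fully specified (Remark 9 of the arXiv version). Galstyan, Karagulyan and Minasyan (2026) treated unknown $\tau^*$ and $\beta^*$ with $Q^*=I$. They proved that (3) still suffices when $n\ge d$, the heteroscedasticity is mild and $\delta$ is not too small. They also noted the absence of a minimax theory for the more general alignment problem that arises with word embeddings.

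**Separation modulo similarities.** If $Q^*$ is unknown, no condition on $\kappa$ can suffice: the vertices of a large regular polygon cannot be matched even without noise. Write $|\pi|$ for the number of indices moved by $\pi$.

**Definition 1.** The *orbit separation* $\bar\kappa$ of the features is given by
$$\bar\kappa^2=\min_{\pi\ne\mathrm{id}}\ \frac1{2\sigma^2|\pi|}\ \inf_{\tau>0,\ Q\in O(d),\ \beta\in\mathbb R^d}\ \sum_{i=1}^n\|\theta_i-\tau Q\theta_{\pi(i)}-\beta\|^2 .$$

This extends the usual notion. Restricting the infimum to the identity map gives exactly $\kappa$. Restricting it to $Q=I$ gives a number in $[\kappa/2,\kappa]$. Moreover, $\bar\kappa>0$ if and only if $\pi^*$ is determined by the noiseless features.

The *minimax separation* $\kappa^*(n,d,\delta)$ is the infimum of the $\kappa_0$ for which some estimator, possibly randomized, satisfies $\mathbf P(\hat\pi\ne\pi^*)\le\delta$ whenever $\bar\kappa\ge\kappa_0$. Put
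$$\mathsf r(\ell)=(n\ell)^{1/4}\vee d^{1/4}(n\ell)^{1/8}.$$
We obtain two sets of results for the model (1)–(2).

**1.** For $d\ge2$, $\delta\le1/n$ and $L$ at most a small multiple of $n$, we prove that $\kappa^*(n,d,\delta)\asymp\mathsf r(L)$ (Theorems 1 and 2). This exceeds (3) by a factor of at least $(n/L)^{1/8}$ in every dimension, and the elbow moves from $d\asymp L$ to $d\asymp\sqrt{nL}$. For constant $\delta\le1/8$, the two bounds differ by a factor of order at most $(\log n)^{1/4}$.

**2.** The least squares estimator, which does not use $\sigma$, attains the minimax rate $(n\log(1/\delta))^{1/4}$ for fixed $d\ge2$ and all $\delta\in[e^{-n},1/8]$. For large $n$ and $3\le d\le n^{2/5}$, it can fail with probability $1/3$ at a separation of order $n^{1/4}d^{1/8}$ (Theorem 3).

**Notation.** Points are the rows of matrices, and $(\Pi_\pi A)_i=A_{\pi(i)}$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\langle A,B\rangle=\operatorname{tr}A^\top B$, $[A,B]=AB-BA$ and $|A|=(AA^\top)^{1/2}$. For a subspace $\mathsf S\subset\mathbb R^n$, the orthogonal projection is $P_{\mathsf S}$, and $A_{\mathsf S}$ is $P_{\mathsf S}A$ written in an orthonormal basis of $\mathsf S$. The law of $A$ plus a standard Gaussian matrix is $\mathcal N(A,I)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\lesssim,\asymp$ hide such constants.

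## 2 Related Work

The minimax theory of feature matching begins with Collier and Dalalyan (2016). It was extended to outliers by Galstyan, Minasyan and Dalalyan (2022), and to scalar affine maps by Galstyan, Karagulyan and Minasyan (2026). These works allow unknown and unequal noise levels, which we do not. In all of them the orientation of the two sets is known.

Joint estimation of a permutation and an orthogonal map is called Procrustes matching. Grave, Joulin and Berthet (2019) used the least squares objective to align embeddings. Dym and Lipman (2017) analysed a convex relaxation on noiseless data. Bhattacharjee, Campbell and Shome (2026) solve the planar rigid problem in polynomial time.

Statistical thresholds have been studied mainly for independent Gaussian features. See Wang, Wu, Xu and Yolou (2022) for low dimension, and Even, Ganassali, Maier and Massoulié (2024), Niu, Schramm and Xu (2026) and Wang and Hu (2026) for high dimension. The scale $d\asymp\sqrt{n\log n}$ appears in the last two papers as the dimension below which an unknown rotation does not change the order of the threshold. For arbitrary configurations, our lower bound shows that there is no such regime when $d\ge2$.

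For deterministic features, the closest work is that of Wang and Sussman (2022). They bound a normalized version of the loss $\min_Q\|\Theta-\Pi\Theta Q\|_F^2$ for total least squares, when the feature matrix $\Theta$ has condition number one. The same loss underlies Definition 1. They do not study exact recovery. We know of no earlier minimax separation rate for an unknown orthogonal map.

Several of our tools are classical. Estimation by pairwise tests goes back to Le Cam and to Birgé (1983). Cloning a Gaussian observation by adding noise is a standard device in aggregation (Tsybakov, 2014). Gram matrices are used to remove rotations by Pumir, Singer and Boumal (2021), and the stability of their square roots is studied by Araki and Yamagami (1981) and Balan and Dock (2022). The lower bound uses likelihood ratios of mixtures, as in Ingster and Suslina (2003).

## 3 Main theoretical results

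We first construct the estimator. We then state the upper and lower bounds, and finally turn to least squares. All proofs are in Appendix A.

### 3.1 The estimator and its pairwise comparisons

For $a>0$ and a matrix $Z$, let
$$\psi_a(Z)=(ZZ^\top+aI)^{1/2},\qquad \phi_a(Z)=Z\,(I+Z^\top Z/a)^{-1/2}.$$
The map $\phi_a$ is a smooth truncation of the singular values at level $\sqrt a$. Below, $K$ is a sufficiently large absolute constant and $L=\log(n/\delta)$.

**Step 1: centering, cloning and rescaling.** Center both data matrices and divide the first by $\sigma$. Call the results $X$ and $X^{\#}$. Their columns lie in $\mathsf E=\mathbf 1^\perp$, and all Gaussian matrices below have their columns in $\mathsf E$. Put $p=(n-1)d$. Draw independent standard Gaussian matrices $\Omega_0,\dots,\Omega_3$, let $\bar\Omega$ be their average, and set
$$X^j=X/2+\Omega_j-\bar\Omega,\qquad j=0,\dots,3.\tag{4}$$
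These four clones are independent, each with law $\mathcal N(\mathbf EX/2,I)$. With $\upsilon$ uniform on $[0,1]$, let
$$\rho=(4\|X^3\|_F^2-3p)_+^{1/2}+\upsilon,\qquad Y=\rho\,X^{\#}/\|X^{\#}\|_F .$$
Apply (4) to $Y$ with fresh noise, and keep two clones $Y^1,Y^2$.

**Step 2: duels.** Let $\pi\ne\pi'$ differ at $k$ indices. Set $\Pi=\Pi_{\pi'}\Pi_\pi^\top$ and
$$s=K(k+d+L),\qquad \bar n=n+s,\qquad t=\sqrt{\bar ns},\qquad \nu=\sqrt K\,\bar n .$$
Split $\mathsf E=\mathsf S\oplus\mathsf T$, where $\mathsf S$ is the range of $I-\Pi$ and $\mathsf T$ is fixed by $\Pi$. The two candidates agree on $\mathsf T$, and $\dim\mathsf S\le k$. Let $\mathsf V\subset\mathsf T$ be the column space of $P_{\mathsf T}X^0$. Define the compressed data
$$Z=X^1_{\mathsf S\oplus\mathsf V},\qquad Z_\pi=(\Pi_\pi Y^1)_{\mathsf S\oplus\mathsf V},\qquad Z_{\pi'}=(\Pi_{\pi'}Y^1)_{\mathsf S\oplus\mathsf V}.$$
If $d\ge n$, put $\hat Q=0$. If $d<n$, put
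$$\hat Q=\phi_1(M/t),\qquad M=\phi_\nu(X^2_{\mathsf T})^\top\phi_\nu\big((\Pi_\pi Y^2)_{\mathsf T}\big).$$
We say that $\pi$ *beats* $\pi'$ if $\Gamma(\pi,\pi')>0$, where
$$\Gamma(\pi,\pi')=\big\langle\psi_s(Z),\,\psi_s(Z_\pi)-\psi_s(Z_{\pi'})\big\rangle+\big\langle\phi_s(Z)\hat Q,\,\phi_s(Z_\pi)-\phi_s(Z_{\pi'})\big\rangle.\tag{5}$$

**Step 3: selection.** Exchanging $\pi$ and $\pi'$ leaves $\mathsf S,\mathsf V$ and $\hat Q$ unchanged, so $\Gamma$ is antisymmetric. Hence at most one permutation beats all the others. Let $\hat\pi$ be this permutation, or the identity if there is none.

Call *ideal model* the situation in which $Y$ is replaced in Step 1 by $X^{\#}/\sigma^{\#}$. The core of the analysis is the following bound for one duel.

**Proposition 1.** *For every $b\ge1$ there is a constant $C_b$ with the following property. In the ideal model, suppose that $L\le n$ and $\bar\kappa\ge C_b\,\mathsf r(L)$. If $\pi'$ differs from $\pi^*$ at $k\ge2$ indices, then*
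$$\mathbf P\big(\Gamma(\pi^*,\pi')\le0\big)\le10\,e^{-bkL}.$$

### 3.2 Exact recovery and the minimax rate

**Theorem 1 (Upper bound).** *There are absolute constants $c_0,C$ such that the following holds in the model (1)–(2) with known $\sigma$. Let $n\ge2$, $d\ge1$ and $\delta\in(0,1)$ satisfy $L=\log(n/\delta)\le c_0n$. If*
$$\bar\kappa\ge C\big\{(nL)^{1/4}\vee d^{1/4}(nL)^{1/8}\big\},$$
*then $\mathbf P(\hat\pi=\pi^*)\ge1-\delta$.*

The theorem places no restriction on the ratio $d/n$, on the diameter of the configuration or on its spectrum. In particular, it covers configurations for which $Q^*$ cannot be estimated consistently.

**Theorem 2 (Lower bound).** *Let $n\ge4$, $d\ge2$ and $e^{-n}\le\delta\le1/8$. For every estimator, possibly randomized, there are parameters in (1)–(2) with*
$$\bar\kappa\ge c\,\mathsf r\big(\log(1/\delta)\big)$$
*for which it fails with probability larger than $\delta$. This holds even if $\sigma=\tau^*=1$ and $\beta^*=0$ are known and the features lie in a two-dimensional subspace.*

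For $\delta\le1/n$ we have $\log(1/\delta)\ge L/2$, so the two bounds match.

**Corollary 1.** *If $n\ge8$, $d\ge2$, $\delta\le1/n$ and $L\le(c_0\wedge1)n$, then*
$$\kappa^*(n,d,\delta)\asymp(nL)^{1/4}\vee d^{1/4}(nL)^{1/8}.$$

The table compares this rate with (3).

| Dimension | Rate (3) | Unknown similarity |
|---|---|---|
| $2\le d\le L$ | $L^{1/2}$ | $(nL)^{1/4}$ |
| $L\le d\le\sqrt{nL}$ | $(dL)^{1/4}$ | $(nL)^{1/4}$ |
| $d\ge\sqrt{nL}$ | $(dL)^{1/4}$ | $d^{1/4}(nL)^{1/8}$ |

### 3.3 The least squares estimator

Minimizing the sum of squared residuals over $(\pi,\tau,Q,\beta)$ gives, for centered data, the Wasserstein–Procrustes estimator
$$\hat\pi^{\rm WP}\in\arg\max_\pi\|X^\top\Pi_\pi X^{\#}\|_* .$$

**Theorem 3 (Least squares).** *Consider the model (1)–(2).*

*(a) Let $d\le n$ and $e^{-n}\le\delta<1$. If $\bar\kappa\ge C\,d^{1/2}\{n(d+\log(1/\delta))\}^{1/4}$, then $\mathbf P(\hat\pi^{\rm WP}=\pi^*)\ge1-\delta$.*

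*(b) Let $n$ exceed an absolute constant and let $3\le d\le n^{2/5}$. There is a configuration with $\bar\kappa\ge c\,n^{1/4}d^{1/8}$ for which $\mathbf P(\hat\pi^{\rm WP}\ne\pi^*)\ge1/3$.*

By part (a) and Theorem 2, the minimax rate for fixed $d\ge2$ and fixed $\delta\le1/8$ is $n^{1/4}$, whether or not $\sigma$ is known. A restriction on $\delta$ in Corollary 1 is therefore necessary. In the range of part (b), Theorem 1 needs only $\bar\kappa\gtrsim(n\log n)^{1/4}$. Least squares thus loses a factor of order at least $d^{1/8}/(\log n)^{1/4}$.

## 4 Motivation and Discussion

This section is heuristic and is not used in the proofs.

**Origin of the rate.** Take two points at distance of order $\gamma$, and consider the reflection that exchanges them. The other points must rule this reflection out, so their squared displacements under it must sum to about $\gamma^2$. This evidence can be spread evenly over $n$ points, with unknown signs. It is then visible only by correlating the two noisy copies, which gives a signal $\gamma^2$ against a noise $\sqrt n$. Hence we need $\gamma^2\gtrsim\sqrt{nL}$.

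If $\gamma^2<d$, the direction of the reflection is itself known only up to a squared cosine $\gamma^2/d$. The signal drops to $\gamma^4/d$, and we need $\gamma^4\gtrsim d\sqrt{nL}$.

**The two terms of the duel.** The first term in (5) compares square roots of Gram matrices. It is invariant under rotations, and each factor is Lipschitz in the data whatever their conditioning. Applied to all $n$ rows, however, it would respond only weakly to directions of energy below $n$. We therefore keep the disputed rows and compress the others to at most $d$ rows, using an independent clone as a template.

Compression preserves enough of the directions with energy above $t$. The weaker directions are recovered by the second term, through the shrunken alignment $\hat Q$. The two terms are scaled so that their fluctuations have the same order. Least squares lacks this balance, and the proof of Theorem 3(b) exploits that.

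**Link to standardization.** Step 1 rescales by a ratio of total variances, following Galstyan, Karagulyan and Minasyan (2026). We do not track the error of this ratio through the argument. We show instead that, outside an event of probability $\delta/2$, it multiplies failure probabilities by at most $e^{CL}$. Proposition 1 absorbs this factor.

## 5 Conclusion

For homoscedastic Gaussian noise of known level, $d\ge2$ and failure probabilities between $e^{-cn}$ and $1/n$, we have found the minimax separation for matching under an unknown similarity. It is polynomial in the number of points, and least squares does not attain it in all dimensions.

Several questions remain open. Our estimator takes time exponential in $n\log n$, and its cloning step needs $\sigma$. We do not know the rate in growing dimension when the noise levels are unknown or unequal, nor the exact logarithmic factor at constant confidence. General invertible affine maps are also not covered.

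## References

- H. Araki and S. Yamagami (1981). An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81.
- R. Balan and C. Dock (2022). Lipschitz analysis of generalized phase retrievable matrix frames. *SIAM J. Matrix Anal. Appl.* 43.
- S. Bhattacharjee, D. Campbell and R. Shome (2026). Globally optimal correspondence-free planar point set alignment. arXiv:2610.10408.
- L. Birgé (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.
- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- O. Collier and A. Dalalyan (2016). Minimax rates in permutation estimation for feature matching. *J. Mach. Learn. Res.* 17. arXiv:1310.4661.
- N. Dym and Y. Lipman (2017). Exact recovery with symmetries for Procrustes matching. *SIAM J. Optim.* 27.
- M. Even, L. Ganassali, J. Maier and L. Massoulié (2024). Aligning embeddings and geometric random graphs. arXiv:2405.14532.
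- T. Galstyan, A. Karagulyan and A. Minasyan (2026). Exact permutation recovery under unknown scalar affine transformation. arXiv:2607.08628.
- T. Galstyan, A. Minasyan and A. Dalalyan (2022). Optimal detection of the feature matching map in presence of noise and outliers. *Electron. J. Stat.* 16.
- E. Grave, A. Joulin and Q. Berthet (2019). Unsupervised alignment of embeddings with Wasserstein Procrustes. *AISTATS*.
- Yu. Ingster and I. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- X. Niu, T. Schramm and J. Xu (2026). High-dimensional Procrustes matching via tree counts. arXiv:2607.08538.
- R. Powers and E. Størmer (1970). Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16.
- T. Pumir, A. Singer and N. Boumal (2021). The generalized orthogonal Procrustes problem in the high noise regime. *Inf. Inference* 10.
- A. Tsybakov (2014). Aggregation and minimax optimality in high-dimensional estimation. *Proc. ICM*.
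- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- H. Wang, Y. Wu, J. Xu and I. Yolou (2022). Random graph matching in geometric models: the case of complete graphs. *COLT*.
- Q. Wang and D. Sussman (2022). Shuffled total least squares. arXiv:2209.01066.
- R. Wang and J. Hu (2026). Matching Gaussian databases with unknown geometry: from database alignment to graph alignment. arXiv:2612.35029.

## Appendix A. Postponed proofs from Section 3

We take $\sigma=1$ throughout. We use the following Gaussian facts (Boucheron, Lugosi and Massart, 2013; Vershynin, 2018).

- A $\lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\lambda^2$. It exceeds its mean by $\lambda\sqrt{2x}$ with probability at most $e^{-x}$.
- With probability at least $1-e^{-x}$, a standard Gaussian vector lies within distance $\sqrt{2x}$ of a given closed set of measure at least $1/2$.
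- A standard Gaussian $m\times d$ matrix has expected operator norm at most $\sqrt m+\sqrt d$.

We also use two matrix inequalities. For symmetric $H,H'$, we have $\|f(H)-f(H')\|_F\le\operatorname{Lip}(f)\|H-H'\|_F$. For $G,G'\succeq0$, the Powers–Størmer inequality states that $\|G^{1/2}-G'^{1/2}\|_F^2\le\|G-G'\|_*$.

For a matrix $\Theta$ with any number of columns, put
$$D_\Pi(\Theta)=\min_{Q\text{ orthogonal}}\|\Theta-\Pi\Theta Q\|_F^2=2\|\Theta\|_F^2-2\|\Theta^\top\Pi\Theta\|_* .$$
This depends on $\Theta$ only through $\Theta\Theta^\top$. Let $\Theta\ne0$ be the centered feature matrix. The infimum in Definition 1 equals $\|\Theta\|_F^2-\|\Theta^\top\Pi_\pi\Theta\|_*^2/\|\Theta\|_F^2$, which lies between $D_{\Pi_\pi}(\Theta)/2$ and $D_{\Pi_\pi}(\Theta)$. Hence
$$\min_{\pi\ne\rm id}\frac{D_{\Pi_\pi}(\Theta)}{4|\pi|}\le\bar\kappa^2\le\min_{\pi\ne\rm id}\frac{D_{\Pi_\pi}(\Theta)}{2|\pi|}.\tag{6}$$

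### A.1 Proof of Proposition 1

The score (5) is unchanged when $Y^1$ and $Y^2$ are multiplied on the right by the same orthogonal matrix. After relabelling, we may thus assume $\pi^*=\mathrm{id}$ and $Q^*=I$.

In this subsection and in Lemmas 3 and 4, $\Theta$ denotes the common mean of the clones, which is half the centered feature matrix. Thus $X^0,X^1,X^2,Y^1,Y^2$ are independent with law $\mathcal N(\Theta,I)$, and (6) gives
$$D_\Pi(\Theta)\ge k\bar\kappa^2/2.\tag{7}$$
Put $x=bkL$, $w=s/t=t/\bar n\le1$ and $\Sigma=\Theta_{\mathsf T}^\top\Theta_{\mathsf T}$. Let $\Sigma_0=\Sigma\,\mathbf 1\{\Sigma\le t\}$ if $d<n$, and $\Sigma_0=0$ if $d\ge n$.

We need five lemmas, proved in Appendix B. Derivatives of matrix maps are normed as multilinear maps for the operator norm.

**Lemma 1.** *The maps $\psi_a,\phi_a$ are $\sqrt2$-Lipschitz for the Frobenius norm, and $\|\phi_a\|\le\sqrt a$. Moreover, $\|\nabla^j\psi_a\|\le Ca^{(1-j)/2}$ for $j=2,3$, and $\|\nabla^j\phi_a\|\le Ca^{(1-j)/2}$ for $j=1,2$.*

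**Lemma 2.** *There is an absolute $c_1>0$ with the following property. Let $A$ be $m\times d$, let $Z\sim\mathcal N(A,I)$, and let $s$ be any number with $m+d\le c_1s$. Put $g(\alpha)=\sqrt{\alpha^2+s}$.*

*(i) $\mathbf E\psi_s(Z)=f(|A|)$, where $|f(\alpha)-f(\alpha')|\ge\frac12|g(\alpha)-g(\alpha')|$ on the spectrum of $|A|$.*

*(ii) $\mathbf E\phi_s(Z)=\chi(|A|)\phi_s(A)$, where $\chi:\mathbb R_+\to[\frac12,\frac32]$ is $C/\sqrt s$-Lipschitz.*

**Lemma 3.** *The matrix $\hat Q$ is a $C/\sqrt s$-Lipschitz function of $(X^2,Y^2)$ for the Frobenius norm. Its mean $\bar Q$ is symmetric and satisfies $c\,\Sigma_0/t\preceq\bar Q\preceq I$.*

**Lemma 4.** *With probability at least $1-e^{-x}$ over $X^0$, there is $\mathcal E\succeq0$ with $\operatorname{tr}\mathcal E\le2x$ such that*
$$\Sigma\preceq C\big(w^{-1}\Theta_{\mathsf V}^\top\Theta_{\mathsf V}+\Sigma_0+\mathcal E\big).$$

**Lemma 5.** *Let $U,U'$ be independent copies of a $\sqrt2$-Lipschitz image of a standard Gaussian vector, with mean $F$. Let $\mathcal O$ be an orthogonal operator with $\operatorname{rank}(I-\mathcal O)\le q$. With probability at least $1-4e^{-x}$,*
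$$\langle U,(I-\mathcal O)U'\rangle\ge\tfrac14\|(I-\mathcal O)F\|^2-C(\sqrt{qx}+x).$$

Condition on a value of $X^0$ in the event of Lemma 4. Let $A=\Theta_{\mathsf S\oplus\mathsf V}$. It has $m\le(k+d)\wedge n$ rows, so Lemma 2 applies when $K$ is large. The operator $\Pi$ preserves $\mathsf S\oplus\mathsf V$, and we use the same letter for its restriction. Define
$$\bar U=\chi(|A|)\phi_s(A),\qquad \Delta=\|[\psi_s(A),\Pi]\|_F^2,\qquad \mathcal I=\Delta+\|(I-\Pi)\bar U\bar Q^{1/2}\|_F^2,$$
and put $\varepsilon=\mathcal I/w+x$. In an eigenbasis of $|A|$ with eigenvalues $\alpha_i$, every function $h$ satisfies
$$\|[h(|A|),\Pi]\|_F^2=\sum_{i,j}\Pi_{ij}^2\big(h(\alpha_i)-h(\alpha_j)\big)^2.\tag{8}$$
The choice $h=g$ gives $\Delta$.

**Step 1: a lost duel forces $\varepsilon$ to be small.** The matrices $Z$ and $Z'=Z_{\rm id}$ are independent with law $\mathcal N(A,I)$, and are independent of $\hat Q$. Also $Z_{\pi'}=\Pi Z'$. With $U=\phi_s(Z)$ and $U'=\phi_s(Z')$,
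$$\begin{aligned}\Gamma={}&\langle\psi_s(Z),\psi_s(Z')-\Pi\psi_s(Z')\Pi^\top\rangle\\&+\langle U\bar Q^{1/2},(I-\Pi)U'\bar Q^{1/2}\rangle+\langle\hat Q-\bar Q,\,U^\top(I-\Pi)U'\rangle .\end{aligned}$$

Apply Lemma 5 to the first term, with $\mathcal O(B)=\Pi B\Pi^\top$ and $q=2km$. By Lemma 2(i) and (8), this term is at least $\Delta/16-C(\sqrt{kmx}+x)$.

The other two terms vanish if $d\ge n$. If $d<n$, then $d\le s\le Cn$. Apply Lemma 5 to the second term with $q=kd$. For the third, note that $\|U^\top(I-\Pi)U'\|_F\le2s\sqrt k$. By Lemma 3, conditionally on $(U,U')$, this term is at least $-C\sqrt{ksx}$ with probability at least $1-e^{-x}$.

In both cases, outside an event of total probability $10e^{-x}$ that includes the failure of Lemma 4,
$$\Gamma\ge\mathcal I/16-C\big(\sqrt{k(s\wedge n)x}+x\big).$$
Since $w^{-2}=(n+s)/s$ and $L\le s\wedge n$, we have $L/w^2\le(s\wedge n)/w^2\le2n$. Outside the exceptional event, therefore,
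$$\Gamma\le0\quad\Longrightarrow\quad\varepsilon\le Cbk\sqrt{nL}.\tag{9}$$

**Step 2: undoing the compression.** Let $W_1=(A^\top A+sI)^{-1/2}$ and $W_2=\sqrt s\,W_1^2$. We claim that, for $W\in\{W_1,W_2\}$,
$$\|AWA^\top-\Pi AWA^\top\Pi^\top\|_F^2\le4\Delta,\qquad \|(I-\Pi)AW\Theta_{\mathsf T}^\top\|_F^2\le C\varepsilon.\tag{10}$$

The matrix $AWA^\top$ equals $h(|A|)$, with $h=g-s/g$ or $h=\sqrt s\,(1-s/g^2)$. Both are 2-Lipschitz functions of $g\ge\sqrt s$. The first bound follows from (8).

For the second bound, put $H=(I-\Pi)AW$, so that $\|H\|\le2$. Lemma 4 gives
$$\|H\Theta_{\mathsf T}^\top\|_F^2\le C\big(w^{-1}\|H\Theta_{\mathsf V}^\top\|_F^2+\|H\Sigma_0^{1/2}\|_F^2+x\big).$$
Since $\Pi$ fixes $\mathsf V$, the matrix $H\Theta_{\mathsf V}^\top$ is the block of $\mathsf V$-columns of the first matrix in (10). Its squared norm is at most $4\Delta$.

Next, $\sqrt s\,AW=\zeta(|A|)\bar U$, with $\zeta=1/\chi$ or $\zeta=\sqrt s/(g\chi)$. Both functions are bounded by 2 and are $C/\sqrt s$-Lipschitz. We write
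$$\sqrt s\,H=\zeta(|A|)(I-\Pi)\bar U+[\zeta(|A|),\Pi]\,\bar U .$$
In the eigenbasis of $|A|$, the rows of $\bar U$ are orthogonal, with norms $\sqrt s\,\chi(\alpha_j)g'(\alpha_j)$. Moreover,
$$|g(\alpha_i)-g(\alpha_j)|=|\alpha_i-\alpha_j|\frac{\alpha_i+\alpha_j}{g(\alpha_i)+g(\alpha_j)}\ge\tfrac12|\alpha_i-\alpha_j|\,g'(\alpha_i\vee\alpha_j).$$
As $g'$ is increasing, it follows that
$$\|[\zeta(|A|),\Pi]\bar U\|_F^2\le C\sum_{i,j}\Pi_{ij}^2(\alpha_i-\alpha_j)^2g'(\alpha_j)^2\le C\Delta .$$
Using $\Sigma_0\preceq Ct\bar Q\preceq CtI$, we obtain $\|H\Sigma_0^{1/2}\|_F^2\le C(t/s)\mathcal I=C\mathcal I/w$. This proves (10).

**Step 3: small $\varepsilon$ yields an approximate symmetry.** The identity $I=W_1A^\top AW_1+sW_1^2$ gives
$$\Theta\Theta^\top=BB^\top+G,\qquad B=\Theta W_1A^\top,\qquad G=\sqrt s\,\Theta W_2\Theta^\top .$$
So $\Theta$ has the same Gram matrix as the concatenation $(B,\ G^{1/2})$. In the definition of $D_\Pi$, choose the block diagonal orthogonal matrix with blocks $\Pi^\top$. The Powers–Størmer inequality then gives
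$$D_\Pi(\Theta)\le\|B-\Pi B\Pi^\top\|_F^2+\|G-\Pi G\Pi^\top\|_* .$$

The $\mathsf S$-rows of $B-\Pi B\Pi^\top$ are those of the first matrix in (10), with $W=W_1$. Its $\mathsf T$-rows form the transpose of the second matrix in (10). Its squared norm is thus at most $C\varepsilon$.

Now consider $s^{-1/2}(G-\Pi G\Pi^\top)$. Its $\mathsf S\times\mathsf S$ block and its two off-diagonal blocks are bounded by (10) with $W=W_2$. Its $\mathsf T\times\mathsf T$ block is zero. Hence $\|G-\Pi G\Pi^\top\|_F^2\le Cs\varepsilon$. Since $G-\Pi G\Pi^\top=(I-\Pi)G+\Pi G(I-\Pi)^\top$ has rank at most $2(k\wedge d)$, we conclude that
$$D_\Pi(\Theta)\le C\big(\varepsilon+\sqrt{(k\wedge d)s\varepsilon}\,\big).\tag{11}$$

Finally, $(k\wedge d)s\le Ck(d+L)$ and $L\le\sqrt{nL}$. If $\Gamma\le0$ outside the exceptional event, then (9) and (11) give $D_\Pi(\Theta)\le Cbk\,\mathsf r(L)^2$. This contradicts (7) when $C_b$ is large enough. ∎

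### A.2 Proof of Theorem 1

**Lemma 6.** *Suppose that $L\le c_0n$, with $c_0$ small enough. There is an event $\mathcal A$ of probability at least $1-\delta/2$, determined by $(X^{\#},\rho)$, such that for every measurable $F\ge0$,*
$$\mathbf E[F(Y)\mathbf 1_{\mathcal A}]\le e^{CL}\,\mathbf EF(X^{\#}/\sigma^{\#}).$$

The pair $(X^{\#},\rho)$ is independent of $X^0,X^1,X^2$ and of the noise used to clone $Y$. We can therefore take $F(y)$ to be the probability that the estimator fails when $Y=y$. At most $n^k\le e^{kL}$ permutations differ from $\pi^*$ at $k$ indices. Lemma 6 and Proposition 1 give
$$\mathbf P(\hat\pi\ne\pi^*)\le\delta/2+10\,e^{CL}\sum_{k\ge2}e^{-(b-1)kL}.$$
Since $e^{-L}\le\delta/2$, this is at most $\delta$ for a large absolute constant $b$. ∎

### A.3 Proof of Theorem 2

**The configurations.** Let $a$ be the centered and normalized version of $(0,0,1,2,\dots,n-2)$, and let $e=(1,-1,0,\dots,0)/\sqrt2$. Put $\mathsf W=\{\mathbf 1,a,e\}^\perp$, $N=n-3$ and $d'=d-1$. For unit vectors $v\in\mathsf W$ and $u\in\mathbb R^{d'}$, consider the rank-two matrix
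$$\Theta=\big(Ra,\ \gamma(e+v)u^\top\big).$$
If $\pi\notin\{\mathrm{id},(12)\}$, then $\Pi_\pi a\ne\pm a$. Hence $D_{\Pi_\pi}(\Theta)\to\infty$ as $R\to\infty$, uniformly in $u$ and $v$. For $\pi=(12)$, we have $\Theta^\top\Pi_\pi\Theta=\operatorname{diag}(R^2,0)$, so $D_{\Pi_\pi}(\Theta)=4\gamma^2$. By (6), $\bar\kappa^2\ge\gamma^2/2$ for large $R$.

**The prior.** Draw $v$ uniformly from $\{\pm N^{-1/2}\}^N$ in an orthonormal basis of $\mathsf W$. Independently, draw $u$ and $u'$ uniformly from $\{\pm d'^{-1/2}\}^{d'}$. Draw a uniform sign $\eta$, and let $\pi^*=\mathrm{id}$ if $\eta=1$ and $\pi^*=(12)$ otherwise. Let $Q^*$ be the diagonal sign matrix that fixes the first coordinate and sends $u$ to $\eta u'$.

Up to independent components with a fixed law, the data consist of
$$y=\gamma u+\xi,\qquad y'=\gamma u'+\xi',\qquad V=\gamma vu^\top+\Xi,\qquad V'=\eta\gamma vu'^\top+\Xi',$$
with independent standard noises. Let $\mathbf P_0$ keep the law of $(y,y')$ and make $V,V'$ independent pure noise. Given $\eta$, the likelihood ratio with respect to $\mathbf P_0$ is
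$$\mathcal L_\eta=\mathbf E_v\,\mathbf E_{u,u'\mid y,y'}\exp\big(\gamma v^\top(Vu+\eta V'u')-\gamma^2\big).$$

**Moments.** Let $(v_i,u_i,u_i')$, $i=1,2,3$, be conditionally independent copies given $(y,y')$. Put $q_{ij}=\langle u_i,u_j\rangle$ and $q'_{ij}=\langle u_i',u_j'\rangle$. Gaussian integration and Jensen's inequality give
$$\mathbf E_0\mathcal L_+\mathcal L_-=\mathbf E\exp\big(\gamma^2\langle v_1,v_2\rangle(q_{12}-q_{12}')\big)\ge1.$$
Hölder's inequality with six factors, followed by $\cosh z\le e^{z^2/2}$, gives
$$\mu:=\mathbf E_0\mathcal L_\pm^3=\mathbf E\exp\Big(\gamma^2\sum_{i<j}\langle v_i,v_j\rangle(q_{ij}+q'_{ij})\Big)\le\mathbf Ee^{6\gamma^2\langle v_1,v_2\rangle q_{12}}\le\mathbf Ee^{18\gamma^4q_{12}^2/N}.$$
In particular, $\mu\le e^{18\gamma^4/N}$.

For a second bound, note that $q_{12}$ is an average of $d'$ independent, identically distributed signs. With $\lambda=\gamma/\sqrt{d'}$, their mean is
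$$\bar q=\mathbf E\tanh^2(\lambda y_1)\le1\wedge\lambda^2(1+\lambda^2)\le2\gamma^2/d'.$$
The variable $q_{12}-\bar q$ is sub-Gaussian with variance proxy $1/d'$. So $\mathbf Ee^{z(q_{12}-\bar q)^2}\le\sqrt2$ for $0\le z\le d'/4$. Using $q_{12}^2\le2\bar q^2+2(q_{12}-\bar q)^2$, we get
$$\mu\le\sqrt2\,\exp\big(144\gamma^8/(Nd'^2)\big)\qquad\text{if }\gamma^4\le Nd'/144.$$
Let $\ell=\log(1/\delta)\le n\le4N$, and choose $\gamma^4=(N\ell\vee d'\sqrt{N\ell})/288$. Whichever term attains the maximum, the corresponding bound gives $\mu\le\sqrt2\,e^{\ell/16}$.

**The Bayes risk.** By the Cauchy–Schwarz inequality,
$$1\le(\mathbf E_0\mathcal L_+\mathcal L_-)^2\le\mathbf E_0[\mathcal L_+\wedge\mathcal L_-]\;\mathbf E_0[(\mathcal L_+\vee\mathcal L_-)^3]\le2\mu\,\mathbf E_0[\mathcal L_+\wedge\mathcal L_-].$$
The Bayes risk $\frac12\mathbf E_0[\mathcal L_+\wedge\mathcal L_-]$ is therefore at least $\delta^{1/16}/(4\sqrt2)$. This exceeds $\delta$ for $\delta\le1/8$. Since $\gamma\asymp\mathsf r(\ell)$, the theorem follows. ∎

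### A.4 Proof of Theorem 3

By invariance, we may assume that $\pi^*=\mathrm{id}$ and that the centered data are $X=\Theta+\Xi$ and $X^{\#}=\Theta+\Xi'$.

**Part (a).** Suppose that $\pi\ne\mathrm{id}$ is a maximizer. Put $\Pi=\Pi_\pi$ and $k=|\pi|$. Some $Q\in O(d)$ satisfies $\langle X,\Pi X^{\#}Q\rangle\ge\langle X,X^{\#}\rangle$. With $\Lambda=\|\Theta-\Pi\Theta Q\|_F$, this reads
$$\tfrac12\Lambda^2\le\langle\Xi,\Pi\Theta Q-\Theta\rangle+\langle\Xi',\Pi^\top\Theta Q^\top-\Theta\rangle+\langle\Xi,(\Pi-I)\Xi'Q\rangle+\langle\Xi,\Xi'(Q-I)\rangle.$$
Let $\ell=\log(1/\delta)$. By Gaussian concentration and a union bound, the following estimates hold for all $\pi$ and $Q$ with probability at least $1-\delta$.

- For fixed $\pi$, the matrices tested in the first two terms have norm $\Lambda$ and lie in fixed subspaces of dimension at most $d^2+1$. These terms are at most $C\Lambda(d+\sqrt{kL})$.
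- With $\mathsf S$ the range of $I-\Pi$, the third term is at most $2\|\Xi_{\mathsf S}\|_F\|\Xi'_{\mathsf S}\|_F\le Ck(d+L)$.
- The last term is at most $2d\|\Xi^\top\Xi'\|\le Cd\sqrt{n(d+\ell)}$. To see this, condition on $\Xi$ and project $\Xi'$ on the column space of $\Xi$.

As $d,\ell\le n$, these bounds imply $\Lambda^2\le Ckd\sqrt{n(d+\ell)}$. On the other hand, $\Lambda^2\ge2k\bar\kappa^2$ by (6). This is a contradiction when the constant in the statement is large.

**Part (b).** Let $a$ be the centered and normalized version of $(0,0,1,1,2,\dots,n-3)$. Put
$$e=\tfrac12(1,-1,1,-1,0,\dots,0),\qquad e'=\tfrac12(1,-1,-1,1,0,\dots,0).$$
Let $v$ be a unit vector in $\mathsf W=\{\mathbf 1,a,e,e'\}^\perp$. With the $n\times2$ matrix $B=(2a,\ e')$ and a small constant $c_2\in(0,1)$, set
$$\Theta=\big(RB,\ \gamma(e+v),\ 0,\dots,0\big),\qquad\gamma^4=c_2n\sqrt d .$$
Only the identity and $\pi_0=(12)(34)$ commute with $BB^\top$. For all other permutations, $D_\Pi(\Theta)\to\infty$ as $R\to\infty$. For $\pi_0$ we have $D_\Pi(\Theta)=4\gamma^2$. Hence $\bar\kappa\ge\gamma/2$ for large $R$.

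*The limit of the objective.* Let $P$ be the projection on the orthogonal complement of $\{a,e'\}$. For fixed matrices $E,E',F,F'$, as $R\to\infty$,
$$\begin{aligned}&\min_{Q}\big\|(RB+E,\ F)-(RB+E',\ F')Q\big\|_F^2\\&\qquad\longrightarrow\ \min_{J=-J^\top}\|E-E'-BJ\|_F^2+\min_{O\in O(d-2)}\|P(F-F'O)\|_F^2 .\end{aligned}\tag{12}$$
Indeed, if the cost stays bounded, the first two rows of $Q$ have the form $(I+J/R,\ J'/R)$ with $J,J'$ bounded. Orthogonality forces $J+J^\top\to0$, and $Q\to\operatorname{diag}(I,O)$ along a subsequence. Conversely, all limits with $J$ antisymmetric and $J'$ arbitrary are attained by matrices $\exp(S/R)\operatorname{diag}(I,O)$ with $S$ antisymmetric. Minimizing over $J'$ gives (12).

Apply (12) to $(X,X^{\#})$. Apply it also to $(X,\Pi_{\pi_0}X^{\#})$, after changing the sign of the second column of the latter matrix. The cost of the identity minus the cost of $\pi_0$ converges to $T_1+T_2$, where the summands come from the two minima in (12).

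*The first summand.* We have $T_1=-4\langle\xi,\xi'\rangle+T_0$, where $\xi,\xi'$ are the $\mathsf W$-components of the second noise columns. The remainder $T_0$ involves only the coordinates along $a,e,e'$, and $\mathbf E|T_0|\le C$. Thus $T_1/\sqrt n$ converges in law to $\mathcal N(0,16)$.

*The second summand.* Let $F,F'$ be the last $d-2$ columns of the two data matrices, projected on $\mathbb Re\oplus\mathsf W$. Put $y=F^\top e$ and $y'=F'^\top e$, and let $O$ be the polar factor of $F^\top F'$. Then
$$-T_2=2\|F^\top F'\|_*-2\|F^\top F'-2yy'^\top\|_*\le4y^\top Oy'.$$
Both $y$ and $y'$ have mean $(\gamma,0,\dots,0)^\top$ and standard noise. With probability at least $0.95$, therefore,
$$-T_2\le4\gamma^2|O_{11}|+C(\gamma\sqrt d+d).$$

The first columns of $F$ and $F'$ have mean $\sqrt2\gamma z$ for a unit vector $z\in\mathbb R^{n-3}$, and the other columns are centered. The law of $O$ does not depend on $z$, so we may draw $z$ uniformly from the normalized hypercube. The likelihood ratio with respect to pure noise then has second moment $\mathbf Ee^{4\gamma^2\langle z,z'\rangle}\le e^{8\gamma^4/(n-3)}$. Under pure noise, $O$ is Haar distributed, and $|O_{11}|>u$ has probability at most $2e^{-(d-2)u^2/2}$. By the Cauchy–Schwarz inequality, with probability at least $0.95$,
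$$|O_{11}|\le C\sqrt{(1+\gamma^4/n)/d}\le Cd^{-1/4}.$$

Since $d\le n^{2/5}$, we obtain $-T_2\le(Cc_2^{1/4}+o(1))\sqrt n$ with probability at least $0.9$. For small $c_2$ and large $n$, the variable $T_1$ exceeds this bound with probability at least $0.45$. Hence $\mathbf P(T_1+T_2>0)\ge0.35$. For large $R$, the permutation $\pi_0$ is thus strictly better than the identity with probability at least $1/3$. ∎

## Appendix B. Proofs of the technical lemmas

### B.1 Proof of Lemma 1

By scaling, take $a=1$. Let $g(h)=\sqrt{h^2+1}$ and $H=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$. Then $\psi_1(Z)$ is a block of $g(H)$, and $\phi_1(Z)$ is a block of $g'(H)$. The functions $g$ and $g'$ are 1-Lipschitz and $|g'|\le1$, which gives the first two claims.

With $r=\sqrt{1+u^2}$, we have
$$g'(h)=\frac2\pi\int_0^\infty\operatorname{Re}\frac1{h-ir}\,du,\qquad g(h)=\frac2\pi\int_0^\infty\Big(1-\frac{u^2}r\operatorname{Im}\frac1{h-ir}\Big)du .$$
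The $j$th derivative of $H\mapsto(H\pm ir)^{-1}$ has norm at most $j!\,r^{-j-1}$. The resulting integrals converge for $j\ge1$ and $j\ge2$, respectively. ∎

### B.2 Proof of Lemma 2

Rescale so that $s=1$. The noise then satisfies $\mathbf E\|Z-A\|\le\epsilon:=\sqrt{2c_1}$. By equivariance, assume $A=\sum_i\alpha_ie_iv_i^\top$, where the $v_i$ with $\alpha_i>0$ are orthonormal.

The law of $Z$ is invariant under reflecting $e_i$ and $v_i$ simultaneously, or $e_i$ alone if $\alpha_i=0$. So $\mathbf E\psi_1(Z)$ is diagonal, with entries $f_i$. Likewise, the $i$th row of $\mathbf E\phi_1(Z)$ is $h_iv_i^\top$, and it is zero if $\alpha_i=0$. Regard $f_i$ and $h_i$ as functions of the coefficients $\alpha_j$, now allowed to have either sign. Then $f_i$ is even in each $\alpha_j$, and $h_i$ is odd in $\alpha_i$.

(i) Let $b_i=f_i-g(\alpha_i)=\mathbf E[\psi_1(Z)-\psi_1(A)]_{ii}$. Lemma 1 gives $|\partial_jb_i|\le C\epsilon$ and $|\partial_j^2b_i|\le C\epsilon$. By evenness, for $\alpha_j\ge0$,
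$$|\partial_jb_i|\le C\epsilon(1\wedge\alpha_j)\le C\epsilon\,g'(\alpha_j).$$
Exchanging the values of $\alpha_i$ and $\alpha_j$ turns $b_i$ into $b_j$. Perform the exchange one coordinate at a time. If $\alpha_j=0$, first shrink $\alpha_i$ to zero and then take $v_j=v_i$. Integrating along this path gives
$$|b_i-b_j|\le C\epsilon\,|g(\alpha_i)-g(\alpha_j)|,$$
which proves (i) for small $c_1$.

(ii) By Lemma 1, the bias $h_i-g'(\alpha_i)$ and its derivative in $\alpha_i$ are bounded by $C\epsilon$. By oddness, the bias is at most $C\epsilon\,g'(\alpha_i)$ in absolute value. So $\chi_i=h_i/g'(\alpha_i)$ lies in $[\frac12,\frac32]$ when $\alpha_i>0$.

All first partial derivatives of $\chi_i$ are bounded by $C$. For $\alpha_i\ge1$, this follows directly from Lemma 1. For $\alpha_i\le1$, it follows from Lemma 1 and the formula
$$\chi_i=g(\alpha_i)\int_0^1(\partial_ih_i)(\dots,u\alpha_i,\dots)\,du.$$
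The exchange argument now gives $|\chi_i-\chi_j|\le C|\alpha_i-\alpha_j|$ for positive $\alpha_i,\alpha_j$. Extend $\alpha_i\mapsto\chi_i$ to $\mathbb R_+$ by linear interpolation, keeping it constant beyond the extreme points. ∎

### B.3 Proof of Lemma 3

The case $d\ge n$ is trivial, so let $d<n$. By Lemma 1, $\|\hat Q\|\le1$, and the Lipschitz constant of $\hat Q$ is at most $C\sqrt\nu/t=CK^{1/4}/\sqrt s$.

It remains to study the mean. In the rest of this proof the constants do not depend on $K$. We put $\epsilon=K^{-1/4}$ and abbreviate $X=X^2_{\mathsf T}$, $Y=Y^2_{\mathsf T}$, $\tilde X=\phi_\nu(X)$ and $\tilde Y=\phi_\nu(Y)$. Note that $Kd\le t\le\nu$.

Rotate so that $\Theta_{\mathsf T}$ has orthogonal columns. Reflection symmetry, as in Lemma 2, shows that $\bar Q$ is diagonal, with zero entries for the zero columns. Let the first column be $\alpha u$, with $\alpha>0$ and $\|u\|=1$. It suffices to prove that $\bar Q_{11}\ge c(1\wedge\alpha^2/t)$.

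Let $h(a,b)$ be the value of $\mathbf E\hat Q_{11}$ when the first columns of $X$ and $Y$ have means $au$ and $bu$. Then $h$ is odd in each variable, and $\bar Q_{11}=h(\alpha,\alpha)$. By Lemma 2(ii) at level $\nu$, the matrix $\bar M=\mathbf EM$ is diagonal, and for $a,b\ge0$,
$$\tfrac14\phi_\nu(a)\phi_\nu(b)\le\bar M_{11}\le\tfrac94\phi_\nu(a)\phi_\nu(b).$$
For unit vectors $z,z'$, the variable $z^\top Mz'$ is a $C\sqrt\nu$-Lipschitz function of the noise. Gaussian concentration and a net argument give
$$\mathbf E\|M-\bar M\|\le C\sqrt{\nu d}\le C\epsilon t.\tag{13}$$
Fix a small absolute constant $\eta$, and then take $K$ large depending on $\eta$.

*Case $\alpha^2\ge\eta t$.* At $a=b=\alpha$ we have $\bar M_{11}\ge\eta t/8$. By (13) and Lemma 1, $\bar Q_{11}\ge\phi_1(\eta/8)-C\epsilon\ge\eta/16$.

*Case $\alpha^2<\eta t$.* Let $a,b\in[0,\alpha]$, and put $\dot X=\partial_a\tilde X$ and $\dot Y=\partial_b\tilde Y$. Then
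$$t\,\partial_a\partial_bh=\mathbf E\Big\{\nabla\phi_1(M/t)[\dot X^\top\dot Y]+t^{-1}\nabla^2\phi_1(M/t)[\dot X^\top\tilde Y,\ \tilde X^\top\dot Y]\Big\}_{11}.\tag{14}$$

Without noise, $\dot X$ would equal $\phi_\nu'(a)ue_1^\top$, and $\phi_\nu'(a)=1-O(\eta)$. Lemma 1 therefore gives $\|\dot X\|\le C$ and $\mathbf E\|\dot X-ue_1^\top\|\le C(\epsilon+\eta)$. The same holds for $\dot Y$. Also,
$$\{\nabla\phi_1(\bar M/t)[e_1e_1^\top]\}_{11}=\phi_1'(\bar M_{11}/t)=1-O(\eta).$$
Together with (13), this shows that the first term in (14) is $1+O(\epsilon+\eta)$.

For the second term, write $\tilde X=XG$ with
$$G=\frac{2\sqrt\nu}\pi\int_0^\infty\big(X^\top X+(\nu+v^2)I\big)^{-1}dv.$$
We have $\|\partial_a(X^\top X)\|\le2\|X^\top u\|$, and $\|X(X^\top X+zI)^{-1}\|\le1/(2\sqrt z)$ for $z>0$. Hence
$$\|X\,\partial_aG\|\le\frac{2\sqrt\nu}\pi\|X^\top u\|\int_0^\infty(\nu+v^2)^{-3/2}dv\le\|X^\top u\|/\sqrt\nu .$$
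Since $\dot X=ue_1^\top G+X\partial_aG$ and $\|\tilde Y\|\le\sqrt\nu$, we get $\|\dot X^\top\tilde Y\|\le\|Y^\top u\|+\|X^\top u\|$. The same bound holds for $\tilde X^\top\dot Y$. The vectors $X^\top u$ and $Y^\top u$ have means $ae_1$ and $be_1$ and standard noise. So the second term in (14) is at most $C(\alpha^2+d)/t\le C(\eta+\epsilon)$ in absolute value.

Thus $\partial_a\partial_bh\ge1/(2t)$ on $[0,\alpha]^2$. Since $h$ vanishes on both axes, $\bar Q_{11}\ge\alpha^2/(2t)$. ∎

### B.4 Proof of Lemma 4

If $d\ge n$, then $\mathsf V=\mathsf T$ almost surely and the claim is trivial. Let $d<n$, $B=\Theta_{\mathsf T}$ and $X^0_{\mathsf T}=B+\Xi$. Let $P_B$ be the projection on the column space of $B$. By Markov's inequality, the set
$$\{\Xi_0:\ \|\Xi_0\|\le8\sqrt{\bar n},\ \ \|P_B\Xi_0\|\le8\sqrt d\}$$
has Gaussian measure at least $1/2$. With probability at least $1-e^{-x}$, we can thus write $\Xi=\Xi_0+E$, with $\Xi_0$ in this set and $\|E\|_F^2\le2x$.

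Let $J=\mathbf 1\{\Sigma>t\}$, $z\in\mathbb R^d$ and $y=Jz$. Then
$$\|By\|\le\|Bz\|,\qquad\|y\|\le\|Bz\|/\sqrt t,\qquad\langle Bz,By\rangle=\|Bz\|^2-z^\top\Sigma_0z.$$
The vector $(B+\Xi)y$ belongs to $\mathsf V$, and $\bar n/t=1/w\ge1$. Therefore
$$\begin{aligned}\|Bz\|^2-z^\top\Sigma_0z&=\langle P_{\mathsf V}Bz,(B+\Xi)y\rangle-\langle Bz,\Xi y\rangle\\&\le9w^{-1/2}\|P_{\mathsf V}Bz\|\,\|Bz\|+8\sqrt{d/t}\,\|Bz\|^2+2\|Bz\|\,\|EJz\|.\end{aligned}$$
For large $K$ we have $8\sqrt{d/t}\le1/4$. Young's inequality then gives
$$\|Bz\|^2\le C\big(w^{-1}\|P_{\mathsf V}Bz\|^2+z^\top\Sigma_0z+\|EJz\|^2\big).$$
This is the claim, with $\mathcal E=JE^\top EJ$. ∎

### B.5 Proof of Lemma 5

Write $U=F+\tilde U$ and $U'=F+\tilde U'$, and put $\Lambda=\|(I-\mathcal O)F\|=\|(I-\mathcal O^\top)F\|$. The deterministic term is $\langle F,(I-\mathcal O)F\rangle=\Lambda^2/2$. Each of the two linear terms is at least $-2\Lambda\sqrt x$ with probability at least $1-e^{-x}$.

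The covariance of $U'$ is at most $2I$, so $\mathbf E\|(I-\mathcal O)\tilde U'\|^2\le8q$. By concentration, $\|(I-\mathcal O)\tilde U'\|\le C(\sqrt q+\sqrt x)$ with probability at least $1-e^{-x}$. Conditionally on such a $U'$, the bilinear term is at least $-C(\sqrt{qx}+x)$ with probability at least $1-e^{-x}$. We conclude with $4\Lambda\sqrt x\le\Lambda^2/4+16x$. ∎

### B.6 Proof of Lemma 6

Write $X^{\#}/\sigma^{\#}=\Theta'+\Xi=u\omega$, with $u>0$ and $\|\omega\|_F=1$. Here $\|\Theta'\|_F$ equals the norm of the centered feature matrix. The pair $(u,\omega)$ has density proportional to $e^{h_\omega(u)}$, where
$$h_\omega(u)=(p-1)\log u-u^2/2+u\langle\Theta',\omega\rangle,\qquad u\,h_\omega'(u)=p-1-\|\Xi\|_F^2-\langle\Theta',\Xi\rangle .$$
Put $r_0=(\|\Theta'\|_F^2+p)^{1/2}$. By Gaussian and chi-square tail bounds, with probability at least $1-\delta/2$ the three quantities
$$u^2-r_0^2,\qquad u\,h'_\omega(u),\qquad 4\|X^3\|_F^2-3p-r_0^2$$
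are at most $Cr_0\sqrt L$ in absolute value. For small $c_0$, this implies the event
$$\mathcal A=\big\{|u-r_0|\vee|\rho-r_0|\vee|h_\omega'(u)|\le C\sqrt L\big\},$$
and we also have $C\sqrt L\le r_0/2$.

On $[r_0/2,\infty)$ we have $|h_\omega''|\le5$. Taylor's formula gives $h_\omega(u)\le h_\omega(\rho)+CL$ on $\mathcal A$. The variable $\rho$ is independent of $(u,\omega)$ and has density at most 1, and $Y=\rho\omega$. Let $\mathcal Z$ be the normalizing constant of the density of $(u,\omega)$. Integrating out $u$ over an interval of length $C\sqrt L$ yields
$$\mathbf E[F(Y)\mathbf 1_{\mathcal A}]\le C\sqrt L\,e^{CL}\,\mathcal Z^{-1}\!\iint F(\rho\omega)\,e^{h_\omega(\rho)}\,d\rho\,d\omega\le e^{C'L}\,\mathbf EF(X^{\#}/\sigma^{\#}).\qquad∎$$
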